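# Follow-On Traces Beyond Importance Ratios: The Minimax Bias-Variance Trade-Off

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy evaluation with function approximation for arbitrary target and behavior policies. The policies may be mutually singular, and the action values may have any prescribed smoothness in the action. We show that the minimax error is given, at every sample size and up to universal constants, by a one-dimensional Bellman equation that balances the bias and variance of a follow-on trace. The equation shows that smoothness cannot replace importance ratios. For any smoothness class with dense span, a polynomial rate is possible if and only if a ratio exists and has a finite moment of some order above one. For a deterministic target over $k$-dimensional actions, with $\alpha$-Hölder action values, the minimax error from $n$ trajectories is of exact order

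$$(\log n)^{\max(2,\alpha)/4}\exp\Big(-\sqrt{\tfrac{2\alpha}{k}\log\tfrac1\gamma\,\log n}\Big).$$

This is slower than every power of $n$, for every discount factor $\gamma>0$, even when a single known feature represents the value function exactly.

## 1 Introduction

Off-policy evaluation is the problem of estimating the value function of a *target* policy $\pi$ from data generated by a *behavior* policy $\mu$. With function approximation, temporal-difference (TD) methods may diverge on such data (Baird 1995). The classical remedy reweights the data by products of importance ratios $\rho=d\pi/d\mu$ (Precup, Sutton, and Dasgupta 2001). Emphatic TD collects these products in a *follow-on trace* (Sutton, Mahmood, and White 2016). Hallak, Tamar, Munos, and Mannor (2016) gave the trace a free decay rate $\beta$ and showed that it trades bias against variance. Their bias bound requires neither similar policies nor coverage of the states.

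That analysis leaves two questions. First, a constant decay is only one way to control a trace. What is the best trade-off available to any algorithm? Second, the analysis needs $\rho$ to exist. It does not exist when the target is deterministic and the actions are continuous, a standard situation in control (Silver et al. 2014). One then replaces the ratio by a kernel and relies on smoothness in the action. In a one-step problem this gives polynomial rates. Does it in a Markov decision process (MDP)?

In this paper we answer both questions, in the worst case over the dynamics. We let the weight of each action be signed and depend on the current size of the trace. The best such rule solves a scalar Bellman equation, and we prove that no estimator, TD or otherwise, improves on it by more than a universal constant (Theorem 1).

We then solve the equation in three regimes (Theorem 2 and Corollary 1). For smoothness classes with dense span, including analytic ones, the outcome depends only on the policies:

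- If the target leaves the support of the behavior policy, no estimator is uniformly consistent.
- If it stays in the support but has no ratio with a moment above one, consistency is possible but no polynomial rate is.
- Otherwise the rate is polynomial, and smoothness does not improve its exponent.

Deterministic targets fall in the middle regime, and we determine their rates (Theorem 3).

**Related Work:** Truncated and restarted emphatic traces are analyzed by Zhang and Whiteson (2022) and Guan, Xu, and Liang (2022). The latter obtain polynomial rates for bounded ratios. Letting the decay depend on the trace is an idea of Yu, Mahmood, and Sutton (2018); see also Daley et al. (2023). These works all assume that $\rho$ exists.

For deterministic targets, the closest work is that of Kallus and Uehara (2020). The rates of their estimators based on products of kernels deteriorate with the horizon, and they avoid this by estimating state density ratios. Haußmann, Çelikok, and Kandemir (2026) analyze fitted Q-iteration under a smoothed coverage condition. Other recent guarantees use occupancy ratios (van der Laan and Kallus 2026) or feature coverage coefficients (Amortila et al. 2026). We assume no such condition, and our lower bounds apply to all estimators.

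Our hard instances amplify a hidden value by $1/\gamma$ per step, as do those of Wang, Foster, and Kakade (2021) and Amortila, Jiang, and Xie (2020). The duality between a hardest pair of models and a best linear estimator is due to Donoho and Liu (1991) and Donoho (1994). It has been applied to one-step problems with poor overlap by Armstrong and Kolesár (2021) and Mou et al. (2023). What we add is its recursive form for MDPs and the rates that follow. An upper bound of the form $\gamma^{c\sqrt{\log n}}$ appears for a different problem, planning with continuous actions, in Buşoniu, Páll, and Munos (2018).

## 2 Preliminaries

We consider an MDP with a countable state space $S$, a compact metric action space $A$, an initial distribution $d_0$, rewards in $[-1,1]$, and a discount factor $\gamma\in(0,1)$. At state $s$, the target and behavior policies draw actions from known distributions $\pi_s$ and $\mu_s$. We write $\pi(q)=\int q\,d\pi$. The value functions of the target are $Q^\pi$ and $V^\pi(s)=\pi_s(Q^\pi(s,\cdot))$, and $r(s,a)$ is the mean reward.

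A problem is specified by two objects. The first is a nonempty set $\mathcal P$ of pairs $(\pi,\mu)$ of distributions on $A$. The second is a closed, convex, symmetric subset $\mathcal Q$ of the unit ball of $C(A)$ that contains the constant $1$. It expresses what is known about the dependence of the value on the action.

**Assumption 1.** For every state $s$, we have $(\pi_s,\mu_s)\in\mathcal P$ and $Q^\pi(s,\cdot)\in\mathcal Q$.

The learner receives $n$ independent behavior trajectories of unlimited length, started from $d_0$. It also receives a class $\mathcal F$ of at most $M$ functions $S\to[-1,1]$ that contains $V^\pi$. Error is measured in the $d_0$-weighted Euclidean norm $\|\cdot\|_{d_0}$.

The *minimax error* $\mathcal R(n,M)$ is the infimum of the $\epsilon$ with the following property. For every choice of $S$, policies and $\mathcal F$, some estimator has error at most $\epsilon$ with probability at least $3/4$, in every MDP that satisfies these assumptions.

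**Remark 1.** Taking $\mathcal Q$ to be the whole unit ball imposes no structure beyond continuity and the normalization $|Q^\pi|\le1$. We assume nothing about absolute continuity, state coverage, or closure of $\mathcal F$ under the Bellman operator.

A *trace rule* starts from $w_0=1$. At step $h$ it selects a function $u\in L^2(\mu_{s_h})$ based on the past, and sets

$$u_h=u(a_h),\qquad w_{h+1}=\gamma u_h,\qquad Y_t=\sum_{h<t}u_hR_h, \tag{1}$$

where $R_h$ is the observed reward.

**Remark 2.** The choice $u=(\beta/\gamma)\rho\,w_h$ gives $w_{h+1}=\beta\rho_hw_h$. This is the contribution of one starting time to the trace of Hallak et al. (2016). Kernel smoothing and clipping are other trace rules.

For a pair $(\pi,\mu)$, the one-step bias of the choice $u$ at trace value $w$ is

$$b(w,u)=\sup_{q\in\mathcal Q}\{w\,\pi(q)-\mu(uq)\}.$$

Let $\mathcal H_h$ be the history up to and including $s_h$, and let $b_h$ be the one-step bias at step $h$. The variable $u_h(R_h+\gamma V^\pi(s_{h+1}))$ has conditional mean $w_hV^\pi(s_h)+\delta_h$ given $\mathcal H_h$, with $|\delta_h|\le b_h$. Call its centered version $\xi_h$. Telescoping gives

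$$Y_t=V^\pi(s_0)+\sum_{h<t}\xi_h+\sum_{h<t}\delta_h-w_tV^\pi(s_t). \tag{2}$$

The $\xi_h$ are martingale differences, and $\mathbb E\xi_h^2\le4\,\mathbb Eu_h^2$.

## 3 The Bias-Variance Trade-Off of a Follow-On Trace

Fix a price $\tau>0$ for variance. Define an operator on functions of the trace value by

$$(\mathcal Bg)(w)=\sup_{(\pi,\mu)\in\mathcal P}\ \min_{u\in L^2(\mu)}\big\{b(w,u)+\tau\mu(u^2)+\mu(g(\gamma u))\big\}. \tag{3}$$

The three terms are the present bias, the present variance, and the cost of the trace that is passed on. Let $G_\tau=\lim_t\mathcal B^t0$, and define the *optimal trade-off* at sample size $m\ge 1$ by

$$\varepsilon(m)=\inf_{\tau>0}\Big\{G_\tau(1)+\frac1{\tau m}\Big\}.$$

**Theorem 1.** *There are universal constants $0<c<C$ such that, for all $\gamma,\mathcal P,\mathcal Q$ and all $n\ge\log_2M\ge1$,*

$$c\,\varepsilon(m)\le\mathcal R(n,M)\le C\,\varepsilon(m),\qquad m=n/\log_2M.$$

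*The lower bound holds for finite MDPs with known transitions in which $Q^\pi$ is linear in $\lfloor\log_2M\rfloor$ known features. If $V^\pi\notin\mathcal F$, the estimator of the upper bound has error at most $\sqrt2\min_{f\in\mathcal F}\|f-V^\pi\|_{d_0}+C\varepsilon(m)$, with the same probability.*

The proof uses a dual description of (3), which asks how large a value can be hidden from the behavior policy.

A *probe* is a finite-state MDP satisfying Assumption 1 in which every action sequence reaches a zero-reward terminal state within a bounded number of steps, called its *depth*. Only its mean rewards matter. We do not restrict them, but $|r|\le2$ follows from $|Q^\pi|\le1$. The *value* of a probe is $\mathbb E_{d_0}V^\pi$, and its *cost* is $\mathbb E\sum_hr(s_h,a_h)^2$ under the behavior policy.

Let $J(x)$ be the infimum of the costs of probes with value $x$, and put

$$K(y)=\inf_x\{(y-\gamma x)^2+J(x)\},\qquad \omega(m)=\sup\{x:J(x)\le1/m\}.$$

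**Lemma 1.**

*(a) $J$ is even and convex, $J(x)\le x^2$ for $|x|\le1$, and $J(x)=\infty$ for $|x|>1$. Also $J(tx)\le t^2J(x)$ for $0<t\le1$. The function $K$ is finite and convex.*

*(b) For $(\pi,\mu)\in\mathcal P$ and $q\in\mathcal Q$,*

$$J(\pi(q))\le\mu(K(q))\le\mu\big(\min\{q^2,J(q/\gamma)\}\big).$$

*(c) The limit $G_\tau$ exists, $G_\tau=\mathcal BG_\tau$, and*

$$G_\tau(w)=\sup_x\Big\{wx-\frac{J(x)}{4\tau}\Big\}=\sup_{(\pi,\mu)\in\mathcal P,\ q\in\mathcal Q}\Big\{w\pi(q)-\frac{\mu(K(q))}{4\tau}\Big\}.$$

*In particular, $0\le G_\tau(w)\le|w|$.*

*(d) For $m\ge1$, we have $m^{-1/2}\le\omega(m)\le\varepsilon(m)\le2\omega(m)$. If $\tau=1/(m\omega(m))$, then $G_\tau(1)\le\omega(m)$.*

The proof is in Appendix A. The *optimal trace rule* chooses the minimizer in (3), with $g=G_\tau$, for the current state's pair and the current trace value. The objective is strongly convex in $u$ and Lipschitz in $w$. The minimizer is therefore unique and continuous in $w$, so the rule has a measurable version.

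**Proposition 1.** *Let $m\ge1$, $\omega=\omega(m)$, $\tau=1/(m\omega)$ and $T=\lceil m\rceil$. Run the optimal trace rule and put $Y=\frac1T\sum_{t=1}^TY_t$. Under Assumption 1, for every state $s$,*

$$\big|\mathbb E[Y\mid s_0=s]-V^\pi(s)\big|\le2\omega,\qquad\mathbb E[Y^2\mid s_0=s]\le42\,m\omega^2.$$

*Proof.* Condition on $s_0=s$. The fixed-point equation gives

$$G_\tau(w_h)\ge b_h+\mathbb E[\tau u_h^2+G_\tau(w_{h+1})\mid\mathcal H_h].$$

Iterating,

$$\mathbb E\Big[\sum_{j\ge h}(b_j+\tau u_j^2)\,\Big|\,\mathcal H_h\Big]\le G_\tau(w_h)\le|w_h|. \tag{4}$$

At $h=0$, Lemma 1(d) gives $\mathbb E\sum_jb_j\le\omega$ and $U:=\mathbb E\sum_ju_j^2\le m\omega^2$. Also $\sum_{t\ge1}\mathbb Ew_t^2\le U$. By (2) and Cauchy–Schwarz, the bias is at most $\omega+\sqrt{U/T}\le2\omega$.

For the second moment, (4) gives $b_h\le|w_h|$ and

$$\mathbb E\Big(\sum_hb_h\Big)^2\le2\,\mathbb E\sum_hb_h\,\mathbb E\Big[\sum_{j\ge h}b_j\,\Big|\,\mathcal H_h\Big]\le2\,\mathbb E\sum_hw_h^2\le2(1+U).$$

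The four terms of (2) thus have $L^2$ norms at most $1$, $2\sqrt U$, $\sqrt{2(1+U)}$ and $\sqrt U$. Hence $\mathbb EY^2\le21(1+U)\le42m\omega^2$, since $m\omega^2\ge1$. ∎

*Proof of Theorem 1.* For the upper bound, compute $Y$ on each trajectory and regress it on $s_0$ over $\mathcal F$. Since only two moments of $Y$ are controlled, we use a median of means. Appendix B shows that this gives the stated error.

For the lower bound, take a probe with value $x\ge\omega(m)/2$ and cost at most $2/m$. Let $V,Q,r$ be its value functions and mean rewards. Form $d=\lfloor\log_2M\rfloor$ disjoint copies, and start in a uniformly chosen copy.

For $\sigma\in\{-1,1\}^d$, let the rewards in copy $i$ be $\pm1$-valued with mean $\sigma_ir/25$. The action values in that copy are $\sigma_iQ/25$. Thus Assumption 1 holds, and $Q^\pi$ is linear in $d$ features. Let $\mathcal F$ consist of the $2^d$ resulting value functions.

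Two $\pm1$-valued variables with means $z$ and $-z$, where $|z|\le1/2$, have KL divergence at most $\frac83z^2$. Flipping $\sigma_i$ therefore changes the law of the data by a KL divergence of at most

$$\frac nd\cdot\frac83\cdot\frac1{625}\cdot\frac2m<0.02,$$

since $n/d\le2m$. By Pinsker's inequality, the total variation distance is at most $0.1$.

Given an estimate $\hat V$, let $\hat\sigma_i$ be the sign of its $d_0$-inner product with $V$ on copy $i$. For uniform $\sigma$, each sign is wrong with probability at least $0.45$. Hence at least a fifth of the signs are wrong with probability at least $(0.45-0.2)/0.8>1/4$. On a copy with a wrong sign, the mean squared error is at least $(x/25)^2$. So for some $\sigma$, the error is at least $x/(25\sqrt5)$ with probability above $1/4$. Lemma 1(d) completes the proof. ∎

With $d$ linear features, the linear functions bounded by $1$ have an $n^{-1/2}$-net of log-size $O(d\log n)$ in the supremum norm. Their minimax error thus lies between $\varepsilon(n/d)$ and $\varepsilon(n/(d\log n))$, up to constants.

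Note that the optimal estimator does not bootstrap. For a function class described only by its size, bootstrapping cannot improve the worst-case rate.

## 4 The Role of the Importance Ratio

We now ask when $\varepsilon(m)$ tends to zero, and when it does so polynomially. For $2\le p<\infty$, let $N_p\in[1,\infty]$ be the least constant such that

$$|\pi(q)|\le N_p\|q\|_{L^p(\mu)}\qquad\text{for all }(\pi,\mu)\in\mathcal P,\ q\in\mathcal Q.$$

For a single pair, the Hahn–Banach theorem identifies $N_p$ as the least $L^{p/(p-1)}(\mu)$ norm of a signed ratio $\rho$ satisfying $\mu(\rho q)=\pi(q)$ on $\mathcal Q$.

**Theorem 2.**

*(a) If $\gamma N_p<1$, then $\varepsilon(m)=O(m^{-1/p})$.*

*(b) If $\gamma N_p>1$, then $\varepsilon(m)=\Omega(m^{-1/p})$.*

*(c) If $\mathcal P$ is a single pair and $\mathcal Q$ is compact, then $\omega(m)$ converges to*

$$x_\infty=\max\{\pi(q):\ q\in\mathcal Q,\ |q|\le\gamma\pi(q)\ \ \mu\text{-a.e.}\}.$$

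*Proof.* (a) Consider a probe with value $x$ and cost $c$, and take $L^p$ norms along its behavior trajectory. The definition of $N_p$ and Jensen's inequality give

$$\|V^\pi(s_h)\|_p\le N_p\|r(s_h,a_h)\|_p+\gamma N_p\|V^\pi(s_{h+1})\|_p.$$

Since $|r|\le2$, we have $\|r(s_h,a_h)\|_p\le2c^{1/p}$. Iterating gives $|x|\le2N_pc^{1/p}/(1-\gamma N_p)$.

(b) Choose a pair and $q\in\mathcal Q$ with $y=\pi(q)>0$ and $\gamma y>\|q\|_{L^p(\mu)}$. For $|x|\le y$, let

$$X_0=x,\qquad X_{h+1}=X_h\,\frac{q(a_h)}{\gamma y},$$

with independent $a_h\sim\mu$. Then $|X_h|^p$ is a supermartingale whose mean tends to zero. Let $\sigma$ be the first time at which $|X_h|>y$. Before that time $X_hq/y\in\mathcal Q$, so Lemma 1(b) can be applied repeatedly:

$$J(x)\le\mathbb E[X_\sigma^2;\,\sigma\le t]+\mathbb E[X_t^2;\,\sigma>t]\le y^{2-p}|x|^p+(\mathbb E|X_t|^p)^{2/p}.$$

Letting $t\to\infty$ gives $J(x)\le y^{2-p}|x|^p$. Hence $\omega(m)\ge y\,m^{-1/p}$.

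(c) Let $\bar x=\lim_m\omega(m)$. Suppose that $y=\pi(q)>0$ and $|q|\le\gamma y$ almost everywhere. Fix integers $1\le j\le t$. Apply Lemma 1(b) to $(j/t)q$, and use $x=(j-1)q(a)/(\gamma t)$ in the definition of $K$. This gives

$$J(jy/t)\le t^{-2}+J((j-1)y/t).$$

Hence $J(y)\le1/t$ for every $t$, and $\bar x\ge x_\infty$.

Conversely, $G_\tau(1)\ge\bar x$ for every $\tau$. By Lemma 1(c) and compactness, there is $q_\tau\in\mathcal Q$ with $\pi(q_\tau)\ge\bar x$ and $\mu(K(q_\tau))\le4\tau$. A limit point $q$ as $\tau\to0$ has $\pi(q)\ge\bar x$ and $\mu(K(q))=0$. Since $J$ is positive and nondecreasing beyond $\bar x$, we have $K(z)>0$ for $|z|>\gamma\bar x$. Thus $|q|\le\gamma\bar x\le\gamma\pi(q)$ almost everywhere, and $\bar x\le x_\infty$. ∎

The conditions in (a) and (b) are unchanged when $\mathcal Q$ is rescaled. They depend only on its span, which leads to the following trichotomy.

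**Corollary 1.** *Let $\mathcal P=\{(\pi,\mu)\}$, and let $\mathcal Q$ be compact with dense span in $C(A)$. For every $\gamma\in(0,1)$:*

1. *If $\operatorname{supp}\pi\not\subset\operatorname{supp}\mu$, then $\varepsilon(m)$ is bounded away from zero.*
2. *If $\operatorname{supp}\pi\subset\operatorname{supp}\mu$, but $\pi$ has no density in $L^t(\mu)$ for any $t>1$, then $\varepsilon(m)\to0$ and $m^a\varepsilon(m)\to\infty$ for every $a>0$.*
3. *If $\rho=d\pi/d\mu\in L^t(\mu)$ for some $t>1$, put $t^*=\sup\{t\ge1:\gamma\|\rho\|_{L^t(\mu)}<1\}$. Then $t^*>1$ and*

$$\varepsilon(m)=m^{-\min\{1/2,\ 1-1/t^*\}+o(1)}.$$

*Proof.* In case 1, the function $a\mapsto\operatorname{dist}(a,\operatorname{supp}\mu)$ vanishes on $\operatorname{supp}\mu$ and has a positive $\pi$-integral. Approximating it in the span of $\mathcal Q$ and rescaling shows that $x_\infty>0$.

Suppose instead that the supports are nested. A continuous $q$ with $|q|\le\gamma\pi(q)$ $\mu$-a.e. satisfies the same bound on $\operatorname{supp}\pi$. So $\pi(q)=0$, and $x_\infty=0$.

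By density, $N_p$ is the norm of $\pi$ as a functional on $L^p(\mu)$. It equals $\|\rho\|_{L^{p/(p-1)}(\mu)}$ if a density exists, and it is infinite otherwise. In case 2, Theorem 2(b) therefore applies for every $p$.

In case 3, $\|\rho\|_{L^t(\mu)}\to1$ as $t\downarrow1$, so $t^*>1$. This norm is strictly increasing in $t$ while finite, unless $\rho=1$. Theorem 2(a,b) and the bound $\varepsilon(m)\ge m^{-1/2}$ give the exponent. ∎

With the same pair in every state, the mismatch matrix of Hallak et al. (2016) has spectral radius $\mu(\rho^2)$. Their finite-variance condition at $\beta=\gamma$ reads $\gamma^2\mu(\rho^2)<1$. Corollary 1 shows that, apart from the case of equality, this is the threshold for a root-$n$ rate for every estimator and every such smoothness class.

Case 1 covers analytic action values. In a one-step problem, analytic continuation identifies the value of an unsupported action. In an MDP with any positive discount factor, uniformly consistent extrapolation is impossible. Finite-dimensional classes behave differently.

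**Example 1.** Let $\mu$ be uniform on $[-1,1]$, and let the target play $z>1$. Let $\mathcal Q$ consist of the affine functions bounded by $1$ on $A=[-1,z]$. Then $N_p\to z$ as $p\to\infty$, so a polynomial rate holds if $\gamma z<1$. If $\gamma z\ge1$, the function $q(a)=a/z$ shows that $x_\infty=1$.

## 5 Rates for Deterministic Target Policies

Let $A$ be the torus $(\mathbb R/\mathbb Z)^k$. Let $\mathcal P$ be any nonempty set of pairs in which $\pi$ is a point mass and $\mu$ has a density between two constants $c_1,c_2>0$. The target action may vary arbitrarily with the state. We consider two classes.

- The *Hölder class* $\mathcal Q_\alpha$, for $\alpha>0$. With $\ell=\lceil\alpha\rceil-1$, all partial derivatives of order at most $\ell$ are bounded by $1$. Those of order $\ell$ are $(\alpha-\ell)$-Hölder with constant $1$.
- The *analytic class* $\mathcal Q_{\rm an}$. Its members are real functions whose Fourier coefficients satisfy $\sum_j|\hat q_j|e^{\|j\|_\infty}\le1$.

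Write $\chi=\log(1/\gamma)$. In this section, constants may depend on $\gamma,k,\alpha,c_1,c_2$.

**Theorem 3.** *As $m\to\infty$, for the Hölder class,*

$$\varepsilon(m)\asymp(\log m)^{\max(2,\alpha)/4}\exp\Big(-\sqrt{2\alpha\chi\log m/k}\Big).$$

*For the analytic class,*

$$\varepsilon(m)=m^{-(1+o(1))\chi/(k\log\log m)}.$$

In the Hölder case, accuracy $\epsilon$ therefore takes $\exp\big((1+o(1))\frac{k}{2\alpha\chi}\log^2\frac1\epsilon\big)$ trajectories. The reason is that a hidden value of size $x$ fits in a bump of width $x^{1/\alpha}$ around the target action. The behavior policy hits this bump with probability about $x^{k/\alpha}$. The value grows by only $1/\gamma$ per step, so about $\log(1/x)/\chi$ successive bumps must be hit before it becomes visible.

The upper bounds come from explicit trace rules.

**Lemma 2.** *Suppose that for each $h<T$ and each pair in $\mathcal P$ there is a function $\rho_h$ with*

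$$b(1,\rho_h)\le\bar b_h,\qquad\mu(|\rho_h|)\le\lambda,\qquad\mu(\rho_h^2)\le v_h,$$

*where $v_h\ge1$. Then*

$$\omega(m)\le\sum_{h<T}(\gamma\lambda)^h\bar b_h+(\gamma\lambda)^T+\Big(\frac Tm\prod_{h<T}v_h\Big)^{1/2}.$$

*Proof.* Run the rule $u=w_h\rho_h$ on a probe. Then $\mathbb E|w_h|\le(\gamma\lambda)^h$. By (2), the value of the probe is within the first two terms of $\mathbb EY_T$. By Cauchy–Schwarz, $(\mathbb EY_T)^2$ is at most the cost of the probe times $\sum_{h<T}\mathbb Eu_h^2\le T\prod_hv_h$. ∎

*Proof of Theorem 3 (Hölder class).* Put

$$\nu=\max(1,\alpha/2),\qquad c=\frac k{2\alpha\chi},\qquad L=\sqrt{(\log m)/c}.$$

By Lemma 1(d), it suffices to show that $\omega(m)\asymp L^\nu e^{-L}$.

**Upper bound.** For $\delta,y\in(0,1]$, there is a kernel $\kappa$ supported in $[-\frac12,\frac12]^k$ such that, for all $q\in\mathcal Q_\alpha$ and $a\in A$,

$$\|\kappa\|_1\le1+C\delta,\qquad\|\kappa\|_\infty\le C(\delta^\nu y)^{-k/\alpha},\qquad\Big|\int\kappa(z)q(a+z)\,dz-q(a)\Big|\le C\delta y. \tag{5}$$

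For $\alpha\le2$, take the uniform density on a centered cube of side $(\delta y)^{1/\alpha}$.

For $\alpha>2$, let $\kappa_0$ be the uniform density on a centered cube of side $\sqrt\delta$. Its moments of orders $1,\dots,\ell$ are $O(\delta)$. Cancel them by adding, on the centered unit cube, a polynomial of degree at most $\ell$ with integral zero. This polynomial has size $O(\delta)$. Rescale the sum to width $y^{1/\alpha}$, preserving its integral. The resulting kernel has $\int|\kappa(z)||z|^\alpha dz\le C\delta y$, and Taylor's theorem gives (5).

At step $h<T$, take $\delta=1/T$ and $y=\gamma^{T-h}$. Let $\rho_h$ be the kernel, centered at the target action, divided by the behavior density. Then $\lambda=1+C/T$, so the first two terms in Lemma 2 are $O(\gamma^T)$. Moreover, $\mu(\rho_h^2)\le\|\kappa\|_1\|\kappa\|_\infty/c_1$. With $\Lambda=\chi T$ large, this gives

$$\log\Big(\gamma^{-2T}\,T\prod_hv_h\Big)\le\frac k\alpha\Big(\frac{\chi T^2}2+\nu T\log T\Big)+O(T)\le c(\Lambda+\nu\log\Lambda+C')^2.$$

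Take the largest $T$ with $\Lambda\le L-\nu\log L-C'$. The right side is then at most $\log m$. Hence $\omega(m)=O(\gamma^T)=O(L^\nu e^{-L})$.

**Lower bound.** Fix a pair in $\mathcal P$, and place its target action at the origin. Let

$$\psi(z)=\big(1-|2z|^{\min(\alpha,2)}\big)_+^{\ell+2},\qquad q_x(z)=x\,\psi\big(z(c_0/x)^{1/\alpha}\big).$$

The derivatives of $q_x$ up to order $\ell$, and their Hölder constants at order $\ell$, are $O(c_0)$ for $0<x\le c_0$. So $q_x\in\mathcal Q_\alpha$ for a small enough constant $c_0$. Since $\psi(z)\le\exp(-|2z|^{\min(\alpha,2)})$,

$$\mu\big((q_x/x)^p\big)\le Cx^{k/\alpha}p^{-k\nu/\alpha}\qquad(p\ge1). \tag{6}$$

For constants $D,E$ chosen below, define

$$\Phi(\Lambda)=c(\Lambda+\nu\log\Lambda-D)^2,\qquad\Psi(x)=Ee^{-\Phi(\log(1/x))},\qquad\Psi(0)=0.$$

For all large $\Lambda$, the function $\Phi$ is convex on $[\Lambda-\chi,\infty)$ and satisfies

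$$\Phi'(\Lambda-\chi)\ge c\Lambda\ge1,\qquad\chi\Phi'(\Lambda)\le\frac k\alpha(\Lambda+\nu\log\Lambda-D+\nu+1).$$

Let $x=e^{-\Lambda}$. Bound $\Phi$ below by its tangent at $\Lambda-\chi$, and use $\Phi(\Lambda)-\Phi(\Lambda-\chi)\le\chi\Phi'(\Lambda)$. Together with (6), this gives

$$\mu(\Psi(q_x/\gamma))\le\Psi(x)\,e^{\chi\Phi'(\Lambda)}\,\mu\big((q_x/x)^{\Phi'(\Lambda-\chi)}\big)\le C''e^{-kD/\alpha}\,\Psi(x),$$

where $C''$ does not depend on $D$ or $E$. Fix $D$ so that $C''e^{-kD/\alpha}\le1$. Next choose $x_1\le\gamma c_0$ so small that these estimates hold, and $\mu\{q_x>0\}\le1/2$, for all $x\le x_1$. Finally choose $E$ so that $\Psi\ge1\ge J$ on $[x_1,x_1/\gamma]$.

Let $\Delta=\sup_{[0,x_1]}(J-\Psi)_+$, which is finite. For $0<x\le x_1$, Lemma 1(b) gives

$$J(x)-\Psi(x)\le\mu\big((J-\Psi)(q_x/\gamma)\big)\le\Delta/2.$$

Thus $\Delta=0$. Take $\Lambda=L-\nu\log L+D+2$. For large $m$, we have $\Phi(\Lambda)\ge c(L+1)^2\ge\log(Em)$. Hence $J(e^{-\Lambda})\le1/m$, and $\omega(m)\ge e^{-D-2}L^\nu e^{-L}$. ∎

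The analytic class is treated in Appendix C.

The optimal kernel widens geometrically with the depth $h$. With one bandwidth for all steps, the leading term $\chi T^2/2$ above would become $\chi T^2$, which essentially squares the sample size in the bound.

The Hölder rate hardly depends on the function class.

**Corollary 2.** *For the Hölder class:*

1. *Error $O(\varepsilon(n))$ is attainable for every $\mathcal F$ whose log-covering number in the supremum norm, at scale $\eta$, is polynomial in $1/\eta$.*
2. *If $V^\pi=\theta^\top\varphi$ with $\|\theta\|\le1$ and $\|\varphi(s)\|\le1$, then stochastic gradient descent on the returns $Y$ attains error $O(\varepsilon(n))$, independently of the dimension.*
3. *Error $\Omega(\varepsilon(n))$ is unavoidable in that linear setting, even with $d=O(\varepsilon(n)^{-2})$ features satisfying $\mathbb E_{d_0}\varphi\varphi^\top=I/d$.*

*Proof.* Multiplying $m$ by a fixed power of $\varepsilon(m)$ changes $L$ by $O(1)$, and hence changes $\varepsilon(m)$ by a constant factor. Part 1 follows by applying Theorem 1 to an $\varepsilon(n)$-net.

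For part 2, use Proposition 1 with $m=n\varepsilon(n)^2$. The bias is $O(\varepsilon(n))$, and $1+\mathbb EY^2=O(n\varepsilon(n)^4)$. Averaged projected stochastic gradient descent over the unit ball has expected excess risk $O(\sqrt{B/n})$ for a convex loss whose gradients have second moment at most $B$ (Nemirovski et al. 2009). For the squared loss this is $O(\varepsilon(n)^2)$.

For part 3, take a probe with value $x\ge\omega(n)/2$, cost at most $2/n$, and value function $V$. Add $d=\lceil(\gamma x)^{-2}\rceil$ equally likely initial states. Each has mean reward zero and moves to the initial distribution of the probe under every action. Give the $i$-th new state the feature $e_i$, and every other state the feature $V(s)\mathbf 1/(\gamma xd)$. All features have norm at most $1$. The two MDPs with $\pm1$-valued rewards of means $\pm r/25$ have $\theta=\pm(\gamma x/25)\mathbf 1$, which has norm below $1$. As in Theorem 1, their data are within total variation $0.1$, while their initial values are $\pm\gamma x/25$. ∎

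### 5.1 Numerical Illustration

The obstruction already appears in a scalar deterministic system, where it can be computed exactly. Let the behavior action be uniform on $[-1,1]$, and let the target action be $0$. The state is the time $h<T$ together with a number $x_h$, where

$$x_0=\gamma^{T-1},\qquad x_{h+1}=(x_h-|a_h|)_+/\gamma.$$

The only reward is $\theta(x_{T-1}-|a_{T-1}|)_+$, paid at the last step, with an unknown sign $\theta=\pm1$. Then $Q^\pi=\theta(x-|a|)_+$ is 1-Lipschitz in the action and linear in one known feature.

A trajectory reveals $\theta$ exactly when $\sum_{h<T}\gamma^h|a_h|<x_0$. This event is a simplex in the variables $|a_h|$, and its probability is $\gamma^{T(T-1)/2}/T!$.

For $\gamma=0.9$ and $T=22$, the initial value is about $\pm0.109$, and the probability is about $2.4\times10^{-32}$. Thus $10^{31}$ trajectories do not suffice for accuracy $0.1$ with confidence $3/4$. With two equally likely actions, the behavior policy would follow the target for 22 steps with probability about $2.4\times10^{-7}$.

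## 6 Conclusion

We characterized the minimax error of off-policy evaluation for arbitrary policies and arbitrary convex smoothness classes in the action. It equals, up to universal constants, the best bias-variance trade-off of a follow-on trace whose weights depend on its own size. For classes with dense span, importance ratios are necessary for polynomial rates. For deterministic targets with Hölder action values, the sample complexity is quasi-polynomial, and we found the exact order of the error.

These results are worst-case over the dynamics and use independent trajectories. They do not exclude faster rates under state coverage or with noisy, smoothly varying transitions. Finding the counterpart of (3) under such assumptions, where bootstrapping may be essential, remains open.

## A Proof of Lemma 1

Define $J_t$ and $K_t$ using only probes of depth at most $t$. Then $J=\inf_tJ_t$.

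**(a)** Multiplying the rewards of a probe by $z\in[-1,1]$ multiplies its value by $z$ and its cost by $z^2$. Mixing the initial distributions of two disjoint probes mixes their values and costs. A state with constant reward $x\in[-1,1]$, followed by termination, is a probe of cost $x^2$. All values lie in $[-1,1]$.

These facts prove the claims about $J$, and show that each $J_t$ is convex. The functions $K$ and $K_t$ are partial infima of convex functions and lie between $0$ and $y^2$. They are therefore convex and continuous.

**(b, c)** Let $s$ be an initial state of a probe of depth at most $t+1$, and put $q=Q^\pi(s,\cdot)$. Each action $a$ leads to a probe of depth at most $t$, with some value $x(a)$, and $r(s,a)=q(a)-\gamma x(a)$. So the cost from $s$ is at least $\mu_s(K_t(q))$.

Conversely, fix $(\pi,\mu)\in\mathcal P$ and $q\in\mathcal Q$. Partition $A$ into finitely many Borel sets on which $q$ varies by at most $\eta$. For the $i$-th set, choose a probe of depth at most $t$, with value $x_i$, that attains $K_t(q(a))$ to within $\eta$ at one of its points. Add a new initial state with the pair $(\pi,\mu)$. An action $a$ in the $i$-th set gives mean reward $q(a)-\gamma x_i$ and leads to the $i$-th probe. The new probe has value $\pi(q)$, and its cost tends to $\mu(K_t(q))$ as $\eta\to0$.

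Let $g_t(w)=\sup_x\{wx-J_t(x)/(4\tau)\}$. This function is convex, nonnegative and 1-Lipschitz, with $g_t(0)=0$. The two preceding paragraphs show that

$$g_{t+1}(w)=\sup_{(\pi,\mu),\,q}\Big\{w\pi(q)-\frac{\mu(K_t(q))}{4\tau}\Big\}. \tag{7}$$

The convex conjugate of $K_t/(4\tau)$ is $u\mapsto\tau u^2+g_t(\gamma u)$. Hence

$$\frac{K_t(y)}{4\tau}=\max_u\{uy-\tau u^2-g_t(\gamma u)\}.$$

The maximizer is unique and continuous in $y$, and it satisfies $|u|\le|y|/\tau$. For a fixed pair, the expression in braces in (7) thus equals $\min_u\Theta(q,u)$, where

$$\Theta(q,u)=w\pi(q)-\mu(uq)+\tau\mu(u^2)+\mu(g_t(\gamma u)).$$

The minimum may be taken either over $L^2(\mu)$ or over the weakly compact convex set $\mathcal U=\{u:|u|\le1/\tau\}$.

The minimax theorem of Fan (1953) allows us to exchange $\sup_q$ and $\min_u$ when $u$ ranges over a compact convex set and the function is convex and lower semicontinuous in $u$ and concave in $q$. These conditions hold on $\mathcal U$ with the weak topology. Therefore

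$$\sup_q\min_{\mathcal U}\Theta=\min_{\mathcal U}\sup_q\Theta\ge\min_{L^2}\sup_q\Theta\ge\sup_q\min_{L^2}\Theta=\sup_q\min_{\mathcal U}\Theta.$$

It follows that $g_{t+1}=\mathcal Bg_t$. Since $g_0=0$, the iterates $\mathcal B^t0$ increase to $\sup_x\{wx-J(x)/(4\tau)\}$.

The construction above combines only finitely many probes, so it also applies with $J,K$ in place of $J_t,K_t$. This gives the first inequality of (b), the second formula of (c), and $G_\tau=\mathcal BG_\tau$. The second inequality of (b) follows by taking $x=0$ or $x=y/\gamma$ in the definition of $K$.

**(d)** Write $\omega=\omega(m)$. Part (a) gives $\omega\ge m^{-1/2}$. If $J(x)\le1/m$, then $G_\tau(1)+1/(\tau m)\ge x$ for every $\tau$, so $\varepsilon(m)\ge\omega$.

For $\omega<x<y$, part (a) gives $J(y)\ge(y/x)^2J(x)>(y/x)^2/m$. Letting $x\downarrow\omega$ and taking $\tau=1/(m\omega)$, we obtain

$$y-\frac{J(y)}{4\tau}\le y-\frac{y^2}{4\omega}\le\omega.$$

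The left side is also at most $\omega$ when $y\le\omega$. Hence $G_\tau(1)\le\omega$ and $\varepsilon(m)\le2\omega$. ∎

## B Technical Part of Theorem 1

We use the min-max median-of-means estimator of Lecué and Lerasle (2020). All norms in this appendix are $\|\cdot\|_{d_0}$.

Let $B$ be the least odd integer with $B\ge8\log(4M)$, so that $B\le19\log_2M$. If $n<B$, then $\varepsilon(m)\ge19^{-1/2}$, and any member of $\mathcal F$ satisfies the claim.

Otherwise, split the trajectories into $B$ blocks of size $\lfloor n/B\rfloor\ge m/38$. Let $Z(f,g)$ be the median of the block averages of

$$(Y-f(s_0))^2-(Y-g(s_0))^2.$$

Output $\hat f\in\arg\min_{f\in\mathcal F}\max_{g\in\mathcal F}Z(f,g)$.

Put $\bar V(s)=\mathbb E[Y\mid s_0=s]$ and $e_f=\|f-\bar V\|$. Let $f^*$ minimize $e_f$, with minimum $e^*$. For the pair $(f,f^*)$, the variable being averaged is $(f^*-f)(2Y-f-f^*)$. Its mean is $e_f^2-e^{*2}$, and by Proposition 1 its second moment is at most $Cm\omega(m)^2\|f-f^*\|^2$.

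By Chebyshev's inequality, a block average is within $\zeta\|f-f^*\|$ of its mean with probability at least $3/4$, where $\zeta=C'\omega(m)$. By Hoeffding's inequality, the median violates this bound with probability at most $e^{-B/8}\le1/(4M)$. Thus, with probability at least $3/4$, every $f\in\mathcal F$ satisfies

$$Z(f,f^*)\ge e_f^2-e^{*2}-\zeta(e_f+e^*)=(e_f-\zeta/2)^2-(e^*+\zeta/2)^2.$$

Since $Z$ is antisymmetric, $\max_gZ(f^*,g)\le(e^*+\zeta/2)^2$. By the choice of $\hat f$, the same bound holds for $Z(\hat f,f^*)$. Hence

$$e_{\hat f}\le\zeta/2+\sqrt2\,(e^*+\zeta/2).$$

Finally, $\|\bar V-V^\pi\|\le2\omega(m)$ by Proposition 1, and the triangle inequality gives the claim. ∎

## C Technical Part of Theorem 3

We prove the statement for $\mathcal Q_{\rm an}$.

**Upper bound.** Let $D_N$ be the one-dimensional Dirichlet kernel of degree $N$. For positive integers $j,N$, let $\kappa$ be the $k$-fold tensor power of

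$$\frac{D_{(j+1)N}\,D_{jN}}{2jN+1}.$$

Its Fourier coefficients lie in $[0,1]$ and equal $1$ at frequencies of supremum norm at most $N$. Its bias on $\mathcal Q_{\rm an}$ is therefore at most $e^{-N}$. Also $\|\kappa\|_\infty\le(2(j+1)N+1)^k$, and Cauchy–Schwarz gives $\|\kappa\|_1\le\lambda:=(1+1/j)^{k/2}$.

Fix $j$ with $\gamma\lambda<1$, and put $\chi'=\log(1/(\gamma\lambda))$. Apply Lemma 2 with $N=\lceil\chi'T\rceil$, using at every step this kernel, centered at the target action and divided by the behavior density. We obtain

$$\omega(m)\le Ce^{-\chi'T}+m^{-1/2}\exp\big(\tfrac k2T\log T+O(T)\big).$$

The second term is at most the first for some $T=(1+o(1))\log m/(k\log\log m)$. Since $\chi'\to\chi$ as $j\to\infty$, the upper bound follows.

**Lower bound.** Fix a pair, and place its target action at the origin. Let $F_N$ be the tensor Fejér kernel of degree $N-1$, normalized so that $F_N(0)=1$. Then $0\le F_N\le1$ and $\int F_N=N^{-k}$. Its Fourier coefficients are nonnegative and sum to $1$. Hence $xF_N\in\mathcal Q_{\rm an}$ whenever $0<x\le\gamma^h$ and $N=\lfloor\chi h\rfloor+1$.

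Let $A_h=\sup_{0<x\le\gamma^h}J(x)/x^2$, so that $A_0\le1$. Lemma 1(b) gives

$$A_h\le A_{h-1}\,\gamma^{-2}\mu(F_N^2)\le Ch^{-k}A_{h-1}.$$

Thus $J(\gamma^T)\le C^T(T!)^{-k}$. This is at most $1/m$ for some $T=(1+o(1))\log m/(k\log\log m)$, and then $\omega(m)\ge\gamma^T$. ∎
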